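\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\begin{document}

\title{Dynamic Regret is One-Dimensional:\\ A Characterization of the Achievable Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
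\maketitle

\begin{abstract}
A dynamic regret bound charges the reference sequence for its irregularity, measured for example by its path length. Tight bounds have been found one measure at a time. We give a criterion that covers every bound that is a nondecreasing quasi-concave function of the squared distances between reference points. Up to a universal constant, such a bound is achievable for convex Lipschitz losses, on any compact convex domain in any dimension, if and only if it is not refuted by independent random signs on a line. The proof is a black-box reduction that turns any one-dimensional learner into a proximal algorithm in $\RR^d$ and loses no factor depending on $d$ or on the horizon $T$. It gives the minimax dynamic regret for every regularity in this class, and shows that not knowing the budget costs only a constant factor. For a seasonal path length with period $\sqrt T$ and budget $D$, the rate is $\sqrt T+D\log^{3/4}(2T/D)$. For concave bounds, the reduction extends to strongly convex losses and has a counterpart on unbounded domains. Without quasi-concavity, the criterion is correct up to $O(\sqrt{\log T})$, and a factor $\Omega(\sqrt{\log T/\log\log T})$ can be necessary.
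\end{abstract}

\section{Introduction}

In online convex optimization, an algorithm $A$ chooses a point $x_t$ in a convex set $\Xcal\subset\RR^d$ and then suffers a convex loss $f_t(x_t)$. Static regret compares its total loss with that of one fixed point. When the environment changes, it is more informative to compare with a reference sequence $\y=(y_1,\dots,y_T)$. This gives the \emph{dynamic regret} of Zinkevich \cite{Zin03},
\[
\Rcal_T^A(\y):=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(y_t).
\]
A sublinear bound is possible only if $\y$ is regular in some sense. When the path length $\sum_t\|y_{t+1}-y_t\|$ is at most $D\le T$, the optimal rate is $\sqrt{T(1+D)}$ \cite{ZLZ18,ZQL18}. Zhao, Qiu and Liu \cite{ZQL18} extended this to path lengths with weights $t^\beta$ and to composite losses
\[
f_t(x)=F_t(x)+H(x).
\]
They proved a lower bound with random linear losses and matched it with proximal online gradient. Their underlying question was how hard it is to follow a changing environment.

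Path length describes only one kind of change. A reference sequence may repeat with the seasons, return to earlier values, or stay near a few clusters. Each such structure suggests a different bound, and raises the same questions.
\begin{itemize}
\item Is there a criterion that tells which dynamic regret bounds are achievable?
\item Do random signs always give a tight lower bound, or can an adaptive adversary do better by using many dimensions?
\item Is there a single way to construct the optimal algorithm?
\end{itemize}

We answer these questions for bounds that depend on the distances between reference points. Normalize the domain and the Lipschitz constant, and let
\[
\Delta(\y):=\big(\|y_s-y_t\|^2\big)_{1\le s<t\le T}.
\]
Consider a proposed guarantee $\Rcal_T^A(\y)\le\Psi(\Delta(\y))$, with $\Psi$ nondecreasing. We say that $\Psi$ \emph{passes the sign test} if, for independent uniform signs $\eps_1,\dots,\eps_T$,
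\begin{equation}\label{eq:test}
\EE\sup_{u\in[-1,1]^T}\Big\{\sum_{t=1}^T\eps_tu_t-\Psi(\Delta(u))\Big\}\le0 .
\end{equation}
This is Cover's condition for binary prediction \cite{Cov65}. It involves only scalar sequences and no game, and it is easily seen to be necessary up to a constant factor.

Our main result is that it is also sufficient. If $\Psi$ is quasi-concave and passes the test, then $C\Psi$ is achievable for every $d$, every domain and every regularizer $H$, where $C$ is a universal constant. Quasi-concavity holds for weighted and squared path lengths, numbers of switches, numbers of distinct points, clustering costs, and all nondecreasing functions of any one of these. For every such regularity $P$, with $H=0$, we obtain
\begin{equation}\label{eq:formula}
\inf_A\ \sup_{F_1,\dots,F_T}\ \sup_{P(\Delta(\y))\le D}\Rcal_T^A(\y)
\ \asymp\ \Rad_P(D):=\EE\sup_{u\in[-1,1]^T:\ P(\Delta(u))\le D}\ \sum_{t=1}^T\eps_tu_t .
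\end{equation}
So the random-sign method behind the lower bound of \cite{ZQL18} is always tight in this class, and one dimension is enough to apply it.

\section{Related work}

\subsection{Static regret}
On a Euclidean ball the minimax static regret is of order $\sqrt T$ in every dimension \cite{Zin03,ABRT08}. More general games are described by sequential Rademacher complexity \cite{RST15}, and comparator-dependent bounds by its offset version \cite{FRS15}. These tools apply to dynamic regret, but they contain a supremum over all adaptive strategies for choosing gradients in $\RR^d$. Our result eliminates that supremum. For scalar predictions this was done by Cover \cite{Cov65}; see \cite{CS11,RS16} for efficient versions and for penalties defined by graphs.

Cutkosky and Orabona \cite{CO18} reduce learning the \emph{norm} of a static comparator to one dimension. Their reduction still needs a $d$-dimensional learner for the direction. Ours uses only scalar learners.

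\subsection{Dynamic regret}
Besides \cite{Zin03,ZLZ18,ZQL18}, there are bounds in terms of dynamical models \cite{HW13}, sparse representations \cite{ZCP23}, quadratic measures of variation \cite{JO24}, and higher-order variation \cite{WZZ26}. The closest in aim is the work of Jacobsen and Orabona \cite{JO24}, who rewrite dynamic regret as static regret in a larger space and derive upper and lower bounds for a family of norms. We know of no earlier dimension-free criterion, free of a supremum over adversaries, that is tight up to a constant for a class of regularities as general as ours.

For strongly convex losses, Baby and Wang \cite{BW22} obtained the rate $\widetilde O(1+T^{1/3}D^{2/3})$ with a dependence on the dimension, which was removed in \cite{WYY26}. Theorem~\ref{thm:sc} removes the dimension from every concave bound. No such statement can hold for exp-concave losses, whose minimax dynamic regret grows with $d$ \cite{Li26}.

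\subsection{Shifting regret}
Shifting regret counts the switches of the reference sequence \cite{HW98}. Refinements restrict the number of distinct points \cite{BW02,ABH26} or adapt to the lengths of the segments \cite{PHMH24}. These counts are concave functions of $\Delta(\y)$, and so fall within our framework.

\section{Notations and Assumptions}

\subsection{Notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\BB^d$ is its unit ball in $\RR^d$, and $\clip(a)$ is the point of $[-1,1]$ nearest to $a$. Throughout, $T\ge2$.
\item The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.
\item A \emph{bound} is a coordinatewise nondecreasing function $\Psi:[0,\infty)^{\binom T2}\to[0,\infty]$ with $\Psi(0)<\infty$. It is \emph{quasi-concave} if its value at a convex combination of points is at least its smallest value at those points. A \emph{regularity} is a quasi-concave bound $P$ with $P(0)=0$.
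\item $\Psi$ is \emph{achievable} if some algorithm has $\Rcal_T^A(\y)\le\Psi(\Delta(\y))$ for all admissible losses and all $\y\in\Xcal^T$ simultaneously.
\item A \emph{scalar learner} predicts $p_t\in[-1,1]$ and then receives $z_t\in[-1,1]$. It \emph{has guarantee} $\Psi$ if $\sum_tz_t(p_t-u_t)\le\Psi(\Delta(u))$ for all $z,u\in[-1,1]^T$.
\end{itemize}

\subsection{Assumptions}
\begin{Assumption}\label{ass:f}
The loss is $f_t=F_t+H$. The function $H:\Xcal\to\RR$ is closed, convex and known. Each $F_t$ is convex, and after playing $x_t$ the algorithm receives $G_t\in\partial F_t(x_t)$ with $\|G_t\|\le1$.
\end{Assumption}

\begin{Assumption}\label{ass:X}
The set $\Xcal\subset\BB^d$ is compact and convex, and its diameter is at least $1$.
\end{Assumption}

The numerical values are normalizations. For diameter $R$ and gradient bound $G$, divide all distances by $R$ and multiply all regrets by $GR$.

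\begin{Remark}
The quantities $\|y_s-y_t\|^q$ for $0<q\le2$, and $\mathbf 1\{y_s\ne y_t\}$, are concave and nondecreasing in $\Delta(\y)$. Nonnegative combinations and infima keep both properties. This covers path lengths along any weighted graph, the number of distinct points, the length of a minimum spanning tree, the $k$-means cost, and minima over unknown periods or segmentations. Any nondecreasing function of a regularity is quasi-concave. The comparator class $\{P\le D\}$ need not be convex.
\end{Remark}

\section{Algorithm}

Running a scalar learner on each coordinate loses a factor that grows with $d$. We use a redundant system of coordinates instead. Fix $\delta:=12/512^2$. A matrix $\Gamma\in\RR^{N\times n}$ with rows $\gamma_1,\dots,\gamma_N$ is a \emph{frame} if, for all $y\in\RR^n$ and all $S\subset[N]$ with $|S|\le\delta N$,
\begin{equation}\label{eq:frame}
\text{(a) }\ \frac1N\sum_{i}|\ip{\gamma_i}{y}|\ge\frac{\|y\|}2,\qquad
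\text{(b) }\ \frac1N\sum_{i}\ip{\gamma_i}{y}^2\le4\|y\|^2,\qquad
\text{(c) }\ \frac1N\sum_{i\in S}\ip{\gamma_i}{y}^2\le\frac{\|y\|^2}{64}.
\end{equation}
A Gaussian matrix with $N=10^4n$ is a frame with high probability (Lemma~\ref{lem:frame}).

Each row gets a scalar learner, whose task is to follow the sequence $\ip{\gamma_i}{y_t}/M$ for a scale $M$. Property (a) lets us distribute a gradient among these learners with bounded coefficients. For a few rows the sequence leaves $[-1,1]$, or is much less regular than $\y$. By (b) and (c), what these learners miss forms a new reference sequence, whose norms and distances are at most $1/8$ of those of $\y$. A second layer of the same kind follows that sequence, and so on.

Algorithm~\ref{alg:lift} uses $K=\lceil\log_2T\rceil$ layers, with frames $\Gamma_k\in\RR^{d_{k+1}\times d_k}$ and $d_0=d$. Its proximal step is defined through
\[
\widetilde H(v):=\min_{x\in\Xcal}\{H(x)+\|x-v\|\},
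\]
which is convex, $1$-Lipschitz on $\RR^d$, and at most $H$ on $\Xcal$.

\begin{algorithm}[t]
\caption{LIFT: proximal lifting of a scalar learner.}\label{alg:lift}
\begin{algorithmic}[1]
\Require A scalar learner $\Scal$, a scale $M\ge512$, and frames $\Gamma_0,\dots,\Gamma_{K-1}$.
\State Start one copy of $\Scal$ for each row of each frame.
\For{$t=1,\dots,T$}
\State Set $v_t^K=0$.
\For{$k=K-1,\dots,0$}
\State Collect the predictions $p_t^k$ of layer $k$, and set $w_t^k=Mp_t^k+\frac18\sqrt{d_{k+1}}\,v_t^{k+1}$.
\State Find $v_t^k\in\argmin_v\|w_t^k-\Gamma_kv\|_1$.
\State Find a subgradient $s_t^k$ of $\|\cdot\|_1$ at $w_t^k-\Gamma_kv_t^k$ with $\Gamma_k^\top s_t^k=0$.
\EndFor
\State Play $x_t\in\argmin_{x\in\Xcal}\{H(x)+\|x-v_t^0\|\}$ and receive $G_t$.
\State Take $h_t\in\partial\widetilde H(v_t^0)$, and set $g_t^0=(G_t+h_t)/2$.
\For{$k=0,\dots,K-1$}
\State Find $b_t^k$ with $\|b_t^k\|_\infty\le2$ and $\Gamma_k^\top b_t^k=d_{k+1}\,g_t^k$.
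\State Set $z_t^k=(b_t^k+2s_t^k)/4$ and $g_t^{k+1}=z_t^k/\sqrt{d_{k+1}}$.
\State Send the coordinates of $z_t^k$ to the learners of layer $k$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

With Gaussian frames there are $O(dT^{14})$ scalar learners. Apart from running them, a round takes one subgradient query, one proximal step, and $O(\log T)$ linear programs of polynomial size. We have not optimized the exponent or the constants.

Several ingredients are borrowed. Representations with bounded coefficients are due to Kashin \cite{Kas77}, and condition (c) is the uncertainty principle of Lyubarskii and Vershynin \cite{LV10}. Such representations were used in \cite{FGV17} to reduce Euclidean mean estimation to scalar queries. Truncating and recursing on the remainder is the idea of a classical proof of Grothendieck's inequality \cite[Chapter~1]{DJT95}. The corrections $s_t^k$ and $h_t$ follow the distance-penalty reduction of \cite{CO18}.

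\section{Theoretical results}

We begin with the lower bound, then give the matching upper bound and its consequences. The last subsection examines the hypotheses. All proofs are in the appendix.

\subsection{General lower bound}

\begin{Theorem}\label{thm:lower}
Let Assumptions~\ref{ass:f} and~\ref{ass:X} hold with $H=0$. If a bound $\Psi$ is achievable, then $2\Psi$ passes the sign test. This remains true if the algorithm sees all of $F_t$ after each round, is randomized, and meets the bound only in expectation.
\end{Theorem}

This is the standard random-sign argument \cite{Cov65,ZQL18}, and we claim no novelty for it. Its adversary uses a single direction and ignores both the algorithm and $\Psi$. The next theorem shows that no adversary can do better by more than a constant factor.

\subsection{Upper bound for a general dynamic regret}

\begin{Theorem}\label{thm:upper}
Let Assumptions~\ref{ass:f} and~\ref{ass:X} hold, and let $\Psi$ be a quasi-concave bound. If $\Scal$ has guarantee $\Psi$, then Algorithm~\ref{alg:lift} with $M=512$ satisfies
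\begin{equation}\label{eq:main}
\Rcal_T^{\mathrm{LIFT}}(\y)\le16M\,\Psi(\Delta(\y))+2\qquad\text{for all }\y\in\Xcal^T .
\end{equation}
In particular, if $\Psi$ passes the sign test, then $C\Psi$ is achievable with $C=8194$.
\end{Theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} characterize the achievable quasi-concave bounds up to a universal factor. They also give the minimax regret under a budget.

\begin{Corollary}\label{cor:minimax}
Let Assumptions~\ref{ass:f} and~\ref{ass:X} hold, and let $P$ be a regularity. There is an algorithm, which is given no budget, such that
\[
\Rcal_T^A(\y)\lesssim\Rad_P\big(P(\Delta(\y))\big)\qquad\text{for all }\y\in\Xcal^T .
\]
When $H=0$, every algorithm has worst-case regret at least $\frac12\Rad_P(D)$ against the class $\{P\le D\}$, for every $D\ge0$. Hence \eqref{eq:formula} holds.
\end{Corollary}

For the path length, adaptation to an unknown budget is the main result of \cite{ZLZ18}. Corollary~\ref{cor:minimax} gives it for every regularity.

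\medskip\noindent\textbf{Path length along a graph.}
The budget in \cite{ZQL18} puts the weight $t^\beta$ on the pair $(t,t+1)$. We can put arbitrary weights $a_{st}\ge0$ on all pairs of rounds. Write $P_a(\y)=\sum_{s<t}a_{st}\|y_s-y_t\|$.

\begin{Corollary}\label{cor:graph}
Under Assumptions~\ref{ass:f} and~\ref{ass:X} with $H=0$, the minimax dynamic regret against $\{P_a\le D\}$ is, up to universal constants,
\[
\EE\min_{\lambda\ge0}\Big\{\lambda D+\max_{\sigma\in\{\pm1\}^T}\Big(\sum_t\eps_t\sigma_t-\lambda\sum_{s<t}a_{st}|\sigma_s-\sigma_t|\Big)\Big\}.
\]
Given $a$, $D$ and an oracle for the proximal step, a randomized polynomial-time algorithm attains this rate with probability at least $0.99$.
\end{Corollary}

The inner maximum is the ground-state problem of the random-field Ising model on the graph. Known results about that model therefore give new regret rates. As an example, suppose there are $n$ days of $n$ rounds each, and the reference point changes little both from round to round and from day to day.

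\begin{Corollary}\label{cor:season}
Let $T=n^2$ and $1\le D\le T$. Under Assumptions~\ref{ass:f} and~\ref{ass:X} with $H=0$, the minimax dynamic regret against the sequences with
\[
\sum_{t=1}^{T-1}\|y_{t+1}-y_t\|+\sum_{t=1}^{T-n}\|y_{t+n}-y_t\|\le D
\]
is of order $\sqrt T+D\log^{3/4}(2T/D)$, in every dimension.
\end{Corollary}

At $D=\sqrt T$ this is $\sqrt T\log^{3/4}T$, whereas the path-length bound gives $T^{3/4}$.

\subsection{Extensions and limits}

The first extension concerns curved losses.

\begin{Theorem}\label{thm:sc}
Let $0<\alpha\le1/4$, and let $\Psi$ be a finite concave bound. Suppose a deterministic learner on $[-1,1]$, which may see the whole loss after each round, has dynamic regret at most $\Psi(\Delta(u))$ for all $u\in[-1,1]^T$ and all $1$-Lipschitz $\alpha$-strongly convex losses. Let Assumptions~\ref{ass:f} and~\ref{ass:X} hold, with each $F_t$ being $\alpha$-strongly convex and with the gradient bound relaxed to $2$. Then $2^{16}\Psi+4$ is achievable.

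Conversely, any bound achievable for these $d$-dimensional losses on $\BB^d$ with $H=0$ is achievable for the one-dimensional losses above.
\end{Theorem}

On an unbounded domain no truncation is needed. We can then allow bounds that depend on the Gram matrix $\mathsf G(\y)=(\ip{y_s}{y_t})_{s,t}$. This covers higher-order variation and coefficients in a wavelet or Fourier basis, because $\|\sum_tc_ty_t\|=(c^\top\mathsf G(\y)c)^{1/2}$ is concave in $\mathsf G(\y)$.

\begin{Theorem}\label{thm:gram}
Let $\Xcal=\RR^d$, $H=0$, and let Assumption~\ref{ass:f} hold. Let $\Psi$ be a real-valued concave function on positive semidefinite $T\times T$ matrices that is nondecreasing in the semidefinite order. The condition
\[
\EE\sup_{u\in\RR^T}\{\ip{\eps}{u}-\Psi(uu^\top)\}\le0
\]
is necessary for the guarantee $\Rcal_T^A(\y)\le\Psi(\mathsf G(\y))$, and sufficient for the guarantee $\Rcal_T^A(\y)\le8\Psi(\mathsf G(\y))$.
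\end{Theorem}

Finally we drop quasi-concavity. The sign test is then wrong by an unbounded factor in the worst case, but this factor is only $(\log T)^{1/2+o(1)}$.

\begin{Theorem}\label{thm:general}
\textup{(i)} Under Assumptions~\ref{ass:f} and~\ref{ass:X}, if any bound $\Psi$ passes the sign test, then $C\sqrt{\ln(eT)}\,\Psi$ is achievable, with $C$ as in Theorem~\ref{thm:upper}.

\textup{(ii)} For every sufficiently large $T$ there are a dimension $k\asymp\log T/\log\log T$ and a bound $\Psi$ that passes the sign test, such that $c\Psi$ is not achievable on $\BB^k$ with $H=0$ for any $c<\sqrt k/8$.
\end{Theorem}

\section{Conclusion}

For every quasi-concave measure of change, following a moving reference in $\RR^d$ is no harder than following one on a line, up to a universal constant. Finding the optimal dynamic regret for a new regularity therefore amounts to estimating one scalar Rademacher average, and designing the optimal algorithm amounts to designing a scalar one. Two things remain unresolved. The reduction runs in polynomial time but is far from practical, and the two parts of Theorem~\ref{thm:general} differ by a factor $\sqrt{\log\log T}$.

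\section*{Appendix: Proofs}

We use Gaussian concentration, symmetrization and contraction, the Efron--Stein inequality, and Khintchine's inequality $\EE|\ip{\eps}{y}|\ge\|y\|/\sqrt2$ in their standard forms \cite{BLM13}.

\begin{Lemma}\label{lem:frame}
\textup{(i)} A standard Gaussian $N\times n$ matrix with $N=10^4n$ is a frame with probability at least $1-3e^{-N/1000}$.
\textup{(ii)} The matrix whose rows are all the vectors of $\{\pm1\}^n$ is a frame.
\end{Lemma}
\begin{proof}
(i) By symmetrization and contraction,
\[
\EE\min_{\|y\|=1}\tfrac1N\|\Gamma y\|_1\ge\sqrt{2/\pi}-2\sqrt{n/N}>3/4 .
\]
This minimum is $N^{-1/2}$-Lipschitz in $\Gamma$ for the Frobenius norm. So (a) fails with probability at most $e^{-N/32}$.

An $m\times n$ Gaussian matrix has operator norm above $\sqrt m+\sqrt n+r$ with probability at most $e^{-r^2/2}$ \cite{DS01}. Taking $r=\sqrt N/2$ shows that (b) fails with probability at most $e^{-N/8}$. For (c), apply this to the rows in $S$ with $r=\sqrt N/16$, and note that $\sqrt\delta+1/100+1/16<1/8$. There are at most $(e/\delta)^{\delta N}\le e^{0.0006N}$ sets $S$. So (c) fails with probability at most $e^{0.0006N-N/512}\le e^{-N/1000}$.

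(ii) Property (a) is Khintchine's inequality, and (b) follows from $\EE\ip{\eps}{y}^2=\|y\|^2$. Since $\EE\ip{\eps}{y}^4\le3\|y\|^4$, the Cauchy--Schwarz inequality bounds the left side of (c) by $\sqrt{3\delta}\,\|y\|^2=\frac6{512}\|y\|^2$.
\end{proof}

\begin{Lemma}[Cover \cite{Cov65}]\label{lem:cover}
If a bound $\Psi$ passes the sign test, then $\Psi\ge1$ and some scalar learner has guarantee $\Psi$.
\end{Lemma}
\begin{proof}
Constant sequences in \eqref{eq:test} give $\Psi(0)\ge\EE|\sum_t\eps_t|\ge1$. Let
\[
\Phi(z)=\sup_{u\in[-1,1]^T}\{-\ip zu-\Psi(\Delta(u))\},\qquad
\Phi_t(z_{1:t})=\EE\,\Phi(z_{1:t},\eps_{t+1:T}).
\]
These functions are finite, convex, and $1$-Lipschitz in each coordinate. Predict
\begin{equation}\label{eq:coverpred}
p_t=\tfrac12\big(\Phi_t(z_{1:t-1},-1)-\Phi_t(z_{1:t-1},1)\big)\in[-1,1].
\end{equation}
The convex function $z\mapsto zp_t+\Phi_t(z_{1:t-1},z)$ equals $\Phi_{t-1}(z_{1:t-1})$ at both $z=\pm1$, so it is at most this value on $[-1,1]$. Summing over $t$ gives $\sum_tz_tp_t+\Phi(z)\le\EE\Phi(\eps)\le0$, which is the guarantee.
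\end{proof}

\begin{Lemma}\label{lem:layer}
Algorithm~\ref{alg:lift} is well defined, with $\|z_t^k\|_\infty\le1$ and $\|g_t^k\|\le1$. For every $y\in\RR^{d_k}$,
\begin{equation}\label{eq:layer}
\ip{g_t^k}{v_t^k-y}\le\frac4{d_{k+1}}\ip{z_t^k}{w_t^k-\Gamma_ky}.
\end{equation}
\end{Lemma}
\begin{proof}
We have $\|g_t^0\|\le1$, and proceed by induction on $k$. Drop the indices and write $N=d_{k+1}$.

The optimality condition for $v$ provides $s$. It satisfies $\|s\|_\infty\le1$, $\Gamma^\top s=0$ and $\ip s{w-\Gamma v}=\|w-\Gamma v\|_1$. The compact convex set $\{\frac1N\Gamma^\top b:\|b\|_\infty\le2\}$ has support function $\frac2N\|\Gamma y\|_1\ge\|y\|$. It therefore contains the unit ball, so $b$ exists. Then $\|z\|_\infty\le1$, and $z/\sqrt N$ has norm at most $1$. Finally,
\[
\frac4N\ip z{w-\Gamma y}
=\ip g{v-y}+\frac1N\ip b{w-\Gamma v}+\frac2N\|w-\Gamma v\|_1\ge\ip g{v-y}. \qedhere
\]
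\end{proof}

\begin{Lemma}\label{lem:split}
Let $\Gamma\in\RR^{N\times n}$ be a frame, let $M\ge512$, and let $S\subset[N]$ have $|S|\le\delta N/3$. For $y\in\BB^n$ define
\[
U(y)_i=\begin{cases}\clip(\ip{\gamma_i}y/M),&i\notin S,\\0,&i\in S,\end{cases}
\qquad\quad
Y(y)=\frac8{\sqrt N}\big(\Gamma y-M\,U(y)\big).
\]
Then $Y$ is $1$-Lipschitz and maps $\BB^n$ into $\BB^N$.
\end{Lemma}
\begin{proof}
Coordinate $i$ of $\Gamma y-MU(y)$ is a $1$-Lipschitz function of $\ip{\gamma_i}y$. It vanishes unless $i\in S\cup S_y$, where $S_y=\{i:|\ip{\gamma_i}y|>M\}$. By (b), $|S_y|\le4N/M^2\le\delta N/3$. Hence (c) gives, for $y,y'\in\BB^n$,
\[
\|Y(y)-Y(y')\|^2\le\frac{64}N\sum_{i\in S\cup S_y\cup S_{y'}}\ip{\gamma_i}{y-y'}^2\le\|y-y'\|^2 .
\]
Since $Y(0)=0$, the second claim follows.
\end{proof}

\begin{Lemma}\label{lem:chain}
For each layer $k$ choose a set $S_k$ as in Lemma~\ref{lem:split}, and let $U_k,Y_k$ be the resulting maps. For $y^0\in\BB^d$ put $y^{k+1}=Y_k(y^k)$. Then in every round
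\begin{equation}\label{eq:chain}
\ip{g_t^0}{v_t^0-y^0}\le\frac1T+\sum_{k=0}^{K-1}2^{-k}\frac{4M}{d_{k+1}}\ip{z_t^k}{p_t^k-U_k(y^k)} .
\end{equation}
\end{Lemma}
\begin{proof}
By the definitions of $w_t^k$ and $Y_k$,
\[
w_t^k-\Gamma_ky^k=M\big(p_t^k-U_k(y^k)\big)+\tfrac18\sqrt{d_{k+1}}\,\big(v_t^{k+1}-y^{k+1}\big).
\]
Substituting this into \eqref{eq:layer} gives
\[
\ip{g_t^k}{v_t^k-y^k}\le\frac{4M}{d_{k+1}}\ip{z_t^k}{p_t^k-U_k(y^k)}+\frac12\ip{g_t^{k+1}}{v_t^{k+1}-y^{k+1}} .
\]
Iterate over $k$. The last term is $2^{-K}\ip{g_t^K}{-y^K}\le1/T$.
\end{proof}

The sets $S_k$ occur only in the analysis. They may therefore depend on the whole reference sequence.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
By Assumption~\ref{ass:X}, $\Xcal$ contains a segment $\{c+ue/2:|u|\le1\}$ with $\|e\|=1$. Take $F_t(x)=-\eps_t\ip e{x-c}$. For $u\in[-1,1]^T$, the sequence $y_t=c+u_te/2$ has $\Delta(\y)\le\Delta(u)$. So for each fixed $\eps$ the guarantee implies
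\[
\EE_A\sum_tF_t(x_t)+\sup_{u\in[-1,1]^T}\Big\{\tfrac12\ip\eps u-\Psi(\Delta(u))\Big\}\le0 ,
\]
where $\EE_A$ averages over the randomness of the algorithm. Now average over $\eps$. The first term vanishes because $x_t$ is independent of $\eps_t$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
For $y\in\Xcal$, convexity and $\|G_t\|\le1$ give
\begin{align}
f_t(x_t)-f_t(y)&\le\ip{G_t}{v_t^0-y}+\|x_t-v_t^0\|+H(x_t)-H(y)\nonumber\\
&\le\ip{G_t}{v_t^0-y}+\widetilde H(v_t^0)-\widetilde H(y)
\ \le\ 2\ip{g_t^0}{v_t^0-y}.\label{eq:prox}
\end{align}

Fix $\y$ with $\Psi(\Delta(\y))<\infty$, and put $\y^0=\y$. We choose the sets $S_k$ in order, keeping $\Delta(\y^k)\le\Delta(\y)$. Given $\y^k$, let $N=d_{k+1}$ and let $\gamma_i$ be the rows of $\Gamma_k$. Let $\Delta^i$ be the array of squared distances of the scalar sequence $(\clip(\ip{\gamma_i}{y_t^k}/M))_t$. Clipping is $1$-Lipschitz, so (b) gives, coordinatewise,
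\begin{equation}\label{eq:avg}
\frac1N\sum_{i=1}^N\Delta^i\le\frac4{M^2}\,\Delta(\y).
\end{equation}
Define
\[
S_k=\{i:\Psi(\Delta^i)>\Psi(\Delta(\y))\}.
\]
Suppose that $|S_k|\ge4N/M^2$. By \eqref{eq:avg}, the average $\bar\Delta$ of $\Delta^i$ over $i\in S_k$ is then at most $\Delta(\y)$. Monotonicity and quasi-concavity give
\[
\Psi(\Delta(\y))\ge\Psi(\bar\Delta)\ge\min_{i\in S_k}\Psi(\Delta^i)>\Psi(\Delta(\y)),
\]
a contradiction. So $|S_k|<4N/M^2=\delta N/3$, and Lemma~\ref{lem:split} applies. The sequence $y_t^{k+1}=Y_k(y_t^k)$ lies in the unit ball and has $\Delta(\y^{k+1})\le\Delta(\y)$, which continues the induction.

Now compare learner $i$ of layer $k$ with the sequence $(U_k(y_t^k)_i)_t$. If $i\notin S_k$, its regret is at most $\Psi(\Delta^i)\le\Psi(\Delta(\y))$. If $i\in S_k$, the sequence is zero and the regret is at most $\Psi(0)\le\Psi(\Delta(\y))$. Summing \eqref{eq:chain} over $t$ gives
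\[
\sum_t\ip{g_t^0}{v_t^0-y_t}\le1+\sum_{k=0}^{K-1}2^{-k}\,4M\,\Psi(\Delta(\y))\le1+8M\,\Psi(\Delta(\y)).
\]
Together with \eqref{eq:prox} this proves \eqref{eq:main}. The last claim follows from Lemmas~\ref{lem:frame} and~\ref{lem:cover}. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:minimax}.}
The losses in the proof of Theorem~\ref{thm:lower} give the lower bound. For the upper bound, $\Psi=5\,\Rad_P\circ P$ is a quasi-concave bound, because $\Rad_P$ is nondecreasing. By Theorem~\ref{thm:upper} it suffices to check the sign test.

Write $r(u)=\Rad_P(P(\Delta(u)))$. Constant sequences show that $r(u)\ge r_0:=\sqrt{T/2}$. For each $j\ge0$ such that $V_j=\{u\in[-1,1]^T:r(u)\le2^jr_0\}$ is nonempty, let $Z_j=\sup_{u\in V_j}\ip\eps u$. The set $V_j$ is a union of nested sublevel sets of $P$, each with Rademacher average at most $2^jr_0$. Hence $\EE Z_j\le2^jr_0$. The Efron--Stein inequality gives $\Var Z_j\le T$. Since $(x-a)_+\le x^2/(4a)$ for $a>0$,
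\[
\EE(Z_j-2^{j+1}r_0)_+\le\frac{T}{4\cdot2^jr_0}=2^{-j-1}r_0 .
\]
Given $u$, take the least $j$ with $u\in V_j$. Then $4r(u)\ge2^{j+1}r_0$, and so $\ip\eps u-4r(u)\le(Z_j-2^{j+1}r_0)_+$. Summing over $j$ yields $\EE\sup_u\{\ip\eps u-4r(u)\}\le r_0$. As $r(u)\ge r_0$, the test holds for $5r(u)$. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:graph}.}
By linear programming duality,
\[
\max_{u\in[-1,1]^T,\ P_a(u)\le D}\ip\eps u=\min_{\lambda\ge0}\Big\{\lambda D+\max_{u\in[-1,1]^T}\big(\ip\eps u-\lambda P_a(u)\big)\Big\}.
\]
Let $\tau$ be uniform on $[-1,1]$ and $\sigma_t=\operatorname{sign}(u_t-\tau)$. Then $\EE\sigma_t=u_t$ and $\EE|\sigma_s-\sigma_t|=|u_s-u_t|$. So the inner maximum is attained on $\{\pm1\}^T$, and Corollary~\ref{cor:minimax} gives the formula.

For the algorithm, let $\Psi$ equal $\Rad_{P_a}(D)$ on $\{P_a\le D\}$ and $\infty$ elsewhere. It is quasi-concave and passes the test. The function $\Phi$ in Lemma~\ref{lem:cover} is the value of a linear program, minus a constant that cancels in \eqref{eq:coverpred}. Thus each prediction is the mean of a random variable in $[-1,1]$ that can be sampled in polynomial time.

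By Hoeffding's inequality, $O(T\log(dT))$ fresh samples per prediction make all predictions of all copies accurate to $T^{-1/2}$, with probability at least $0.999$. On this event each copy has regret at most $\Psi+\sqrt T$ on the inputs it actually receives, which is all that the proof of Theorem~\ref{thm:upper} uses. Also $\sqrt T\lesssim\Rad_{P_a}(D)$. By Lemma~\ref{lem:frame}, the Gaussian matrices are all frames with probability at least $0.999$. \qed

\medskip
For a finite $A\subset\mathbb Z^2$, let $\partial A$ be the set of lattice edges with exactly one endpoint in $A$. For an array $h$ put $h(A)=\sum_{x\in A}h_x$, and define
\[
L_m(h)=\max_{\emptyset\ne A\subset[m]^2}\frac{|h(A)|}{|\partial A|}.
\]
We use two published results.
\begin{itemize}
\item (Ding and Wirth \cite{DW23}; the exponent goes back to Leighton and Shor \cite{LS89}.) Let $h$ have independent standard Gaussian entries. The expected maximum of $h(A)/|\partial A|$ over connected sets $A\subset[-m,m]^2\cap\mathbb Z^2$ containing the origin is $\Theta(\log^{3/4}m)$ as $m\to\infty$.
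\item (Tusn\'ady's lemma \cite{BM89}.) A sum $W$ of $q$ independent signs can be coupled with a standard Gaussian $\zeta$ so that $|W-\sqrt q\,\zeta|\le2+\zeta^2/4$.
\end{itemize}

\begin{Lemma}\label{lem:grid}
The function $L_m$ is $\frac14$-Lipschitz, and $\EE L_m(h)\asymp\log^{3/4}(2m)$ for standard Gaussian $h$.
\end{Lemma}
\begin{proof}
The first claim follows from the isoperimetric inequality $|\partial A|\ge4\sqrt{|A|}$. The lower estimate follows from \cite{DW23} applied around a central vertex, and from singletons when $m$ is small.

Both $h(A)$ and $|\partial A|$ are additive over connected components, so the maximum is attained on a connected set. Hence $L_m$ is at most the largest of $2m^2$ translated copies of the maximum in \cite{DW23}, one for each vertex and each sign. Each copy is $\frac14$-Lipschitz. By Gaussian concentration, the mean of the largest exceeds their common mean by $O(\sqrt{\log(2m)})$.
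\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:season}.}
Let $P$ be the seasonal path length. By Corollary~\ref{cor:minimax} we must estimate $\Rad_P(D)$. Identify round $(i-1)n+j$ with $(i,j)\in[n]^2$. The graph defining $P$ contains the $n\times n$ grid and has maximum degree at most $4$. In particular, the indicator of a set $A$ has seasonal path length at most $|\partial A|$.

\emph{Upper bound.} Replacing $\eps$ by a standard Gaussian array $h$ loses at most a factor $\sqrt{\pi/2}$. Let $\ell=\min\{n,\lceil T/D\rceil\}$, and partition the grid into rectangles $Q$ with sides in $[\ell,2\ell]$. For $A\subset Q$, let $\partial_QA$ be the edges of $\partial A$ that lie inside $Q$. We claim that
\begin{equation}\label{eq:iso}
|A|\le|Q|/2\quad\Longrightarrow\quad|\partial A|\le17\,|\partial_QA| .
\end{equation}
If $A$ contains no full row or column of $Q$, then each row or column that meets $A$ contributes at least one edge to $\partial_QA$ and at most two edges leaving $Q$. If $A$ contains a full row, then every column meets $A$ and at most half of the columns are full. So $|\partial_QA|\ge\ell/2$, while at most $8\ell$ edges leave $Q$. The case of a full column is the same. This proves \eqref{eq:iso}.

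For $u\in[-1,1]^T$, let $V_Q$ be the sum of $|u_x-u_{x'}|$ over the grid edges inside $Q$. Then $V_Q\le4|Q|$, and $\sum_QV_Q\le D$ if $u$ is within the budget. Let $L_Q=\max_{\emptyset\ne A\subset Q}|h(A)|/|\partial A|$. Subtract from $u$ a median of its values on $Q$, and integrate over the level sets above and below the median. By \eqref{eq:iso},
\[
\sum_{x\in Q}h_xu_x\le|h(Q)|+17L_QV_Q .
\]
By Lemma~\ref{lem:grid} and Gaussian concentration, there is $\theta\lesssim\log^{3/4}(2\ell)$ with $\EE(L_Q-\theta)_+\le1/\ell$ for all $Q$. Also $\EE|h(Q)|\le\sqrt{|Q|}\le|Q|/\ell$. Summing over $Q$ gives
\[
\Rad_P(D)\lesssim\theta D+T/\ell\lesssim D\log^{3/4}(2T/D)+\sqrt T .
\]

\emph{Lower bound.} Constant sequences give $\Rad_P(D)\ge\sqrt{T/2}$. The choice $u=\frac D{4T}\eps$ gives $\Rad_P(D)\ge D/4$. So we may assume that $T/D$ is large.

Let $m=\lfloor(T/D)^{1/4}\rfloor$, so that $m^2\le n$. The grid contains $J=\lfloor n/m^2\rfloor^2\ge D/4$ disjoint squares of side $m^2$. Divide each square into an $m\times m$ array of blocks of side $m$. Let $\xi$ be the array of block sums of $\eps$, divided by $m$, and let $A$ attain $L_m(\xi)$. On the blocks in $A$ set
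\[
u=\operatorname{sign}(\xi(A))\,\frac{D}{Jm|\partial A|},
\]
and set $u=0$ elsewhere. Since $|\partial A|\ge4$, we have $|u|\le1$. The union of these blocks has $m|\partial A|$ boundary edges, so each square uses at most $D/J$ of the budget. It contributes $(D/J)L_m(\xi)$ to $\ip\eps u$. Thus $\Rad_P(D)\ge D\,\EE L_m(\xi)$.

Tusn\'ady's lemma, applied to each block, couples $\xi$ with a standard Gaussian array $h$ so that $\EE\|\xi-h\|^2\le\EE(2+\zeta^2/4)^2\le6$. Lemma~\ref{lem:grid} then gives $\EE L_m(\xi)\ge\EE L_m(h)-1\gtrsim\log^{3/4}(2T/D)$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:sc}.}
Use Algorithm~\ref{alg:lift} with $M=512$ and with $2\|x-v\|$ in place of $\|x-v\|$ in the proximal step and in $\widetilde H$. Set $g_t^0=(G_t+h_t)/4$. The feedback to the scalar learners will also change. As in \eqref{eq:prox}, strong convexity gives
\begin{equation}\label{eq:scprox}
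f_t(x_t)-f_t(y)\le4\Big(\ip{g_t^0}{v_t^0-y}-\frac\alpha8\|x_t-y\|^2\Big).
\end{equation}

Take every $S_k$ to be empty. For a learner $j=(k,i)$, write $\psi_j(y)=U_k(y^k)_i$, where $y^0=y$, and $\omega_j=2^{-k}\,4M/d_{k+1}$. Lemma~\ref{lem:split} and (b) give
\begin{equation}\label{eq:lip}
\sum_j\omega_j\big(\psi_j(y)-\psi_j(y')\big)^2\le\frac{32}M\|y-y'\|^2=\frac1{16}\|y-y'\|^2 .
\end{equation}

Fix a round $t$, with scalar predictions $p_j$. We claim that there are $\tilde z_j\in[-1,1]$ such that, for all $y\in\BB^d$,
\begin{equation}\label{eq:scclaim}
\ip{g_t^0}{v_t^0-y}-\frac\alpha8\|x_t-y\|^2-\frac1T
\le2\sum_j\omega_j\Big(\tilde z_j\big(p_j-\psi_j(y)\big)-\alpha\big(p_j-\psi_j(y)\big)^2\Big).
\end{equation}
Both sides are continuous in $y$ and affine in $\tilde z$. By the minimax theorem it suffices, for each probability distribution of $y$ on $\BB^d$, to find $\tilde z$ for which \eqref{eq:scclaim} holds in expectation.

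Put $e_j=p_j-\EE\psi_j(y)$ and $\tilde z_j=\operatorname{sign}(e_j)$. Inequality \eqref{eq:chain} holds for arbitrary scalar predictions. It bounds the expectation of the left side of \eqref{eq:scclaim} by
\begin{equation}\label{eq:mid}
\sum_j\omega_j|e_j|-\frac\alpha8\,\EE\|x_t-y\|^2 .
\end{equation}
The expectation of the right side is $2\sum_j\omega_j(|e_j|-\alpha e_j^2-\alpha\Var\psi_j(y))$. Here $\alpha e_j^2\le|e_j|/2$, because $|e_j|\le2$. Moreover $\sum_j\omega_j\Var\psi_j(y)\le\frac1{16}\EE\|y-x_t\|^2$, by \eqref{eq:lip} with $y'=x_t$. So this expectation is at least \eqref{eq:mid}, which proves the claim.

Send learner $j$ the loss $u\mapsto\frac12\tilde z_j(u-p_j)+\frac\alpha2(u-p_j)^2$. On $[-1,1]$ it is $\alpha$-strongly convex with Lipschitz constant at most $\frac12+2\alpha\le1$. The $j$th bracket in \eqref{eq:scclaim} is twice this learner's regret in round $t$ against $\psi_j(y)$. Summing \eqref{eq:scprox} and \eqref{eq:scclaim} over $t$ gives
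\[
\Rcal_T^A(\y)\le4+16\sum_j\omega_j\,\Psi\big(\Delta\big((\psi_j(y_t))_t\big)\big)\le4+16\cdot8M\,\Psi(\Delta(\y)).
\]
The last step is Jensen's inequality in each layer, together with \eqref{eq:avg}. Since $128M=2^{16}$, this is the stated bound.

For the converse, given a scalar loss $\ell_t$, use $F_t(x)=\ell_t(x^{(1)})+\frac\alpha2\sum_{i\ge2}(x^{(i)})^2$ and predict the first coordinate of $x_t$. The scalar regret is at most the $d$-dimensional regret against the same sequence placed on the first axis. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:gram}.}
Necessity follows as in Theorem~\ref{thm:lower}, with $y_t=u_te$.

For sufficiency, let $\Phi(z)=\sup_{u\in\RR^T}\{-\ip zu-\Psi(uu^\top)\}$. It is bounded below and has nonpositive mean on $\{\pm1\}^T$. So it is finite there, and by convexity on $[-1,1]^T$. Formula \eqref{eq:coverpred} now gives real predictions with regret at most $\Psi(uu^\top)$ for all $u\in\RR^T$.

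Use one layer, with $w_t=2p_t$, $x_t=v_t$ and $g_t=G_t$. Let $u^i=(\ip{\gamma_i}{y_t}/2)_t$. Property (b), applied to the vectors $\sum_tc_ty_t$, gives $\frac1N\sum_iu^i(u^i)^\top\preceq\mathsf G(\y)$. By \eqref{eq:layer} and concavity,
\[
\Rcal_T^A(\y)\le\frac8N\sum_i\Psi\big(u^i(u^i)^\top\big)\le8\,\Psi(\mathsf G(\y)).
\]
\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:general}.}
(i) Use the frames of Lemma~\ref{lem:frame}(ii) and $M=512\sqrt{\ln(eT)}$. In the proof of Theorem~\ref{thm:upper}, take instead
\[
S_k=\big\{i:\ |\ip{\gamma_i}{y_s^k-y_t^k}|>M\|y_s^k-y_t^k\|\ \text{ for some }s<t\big\}.
\]
By Hoeffding's inequality, $|S_k|/N\le T^2e^{-M^2/2}\le\delta/3$. For $i\notin S_k$ we have $\Delta^i\le\Delta(\y)$, so monotonicity alone gives $\Psi(\Delta^i)\le\Psi(\Delta(\y))$. The rest of the proof is unchanged, and gives \eqref{eq:main} with this $M$.

(ii) Let $k$ be the largest integer with $(3\sqrt k)^{k+1}\le T$, and put $\eta=k^{-1/2}$. Let $\mu$ be the uniform distribution on the unit sphere of $\RR^k$. The sphere has an $\eta$-net with at most $(3\sqrt k)^k\le\eta T/3$ points. Move the mass of $\mu$ to the nearest net points, round the masses down to multiples of $1/T$, and put the remainder, which is at most $\eta/3$, on one net point. This gives unit vectors $q_1,\dots,q_T$ such that, for every Lipschitz function $\varphi$ on the sphere,
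\begin{equation}\label{eq:net}
\Big|\frac1T\sum_t\varphi(q_t)-\int\varphi\,d\mu\Big|\le2\eta\operatorname{Lip}(\varphi).
\end{equation}
Set $\Psi(\Delta)=8\eta T$ if $\Delta\le\Delta(\sigma_1q_1,\dots,\sigma_Tq_T)$ for some $\sigma\in\{\pm1\}^T$, and $\Psi(\Delta)=\infty$ otherwise.

We check the sign test. If $u\in[-1,1]^T$ has $\Psi(\Delta(u))<\infty$, then $u_t=\phi(\sigma_tq_t)$ for some $\sigma$ and some $1$-Lipschitz $\phi$. Extend $\phi$ to a $1$-Lipschitz function from the sphere to $[-1,1]$, and let $a=\int\phi\,d\mu$. The Poincar\'e inequality on the sphere gives $\int|\phi-a|\,d\mu\le(k-1)^{-1/2}\le\sqrt2\,\eta$. By \eqref{eq:net},
\[
\ip\eps u\le\Big|\sum_t\eps_t\Big|+\sum_t\big(|\phi(q_t)-a|+|\phi(-q_t)-a|\big)\le\Big|\sum_t\eps_t\Big|+(2\sqrt2+4)\,\eta T .
\]
Since $\EE|\sum_t\eps_t|\le\sqrt T\le\eta T$, the bound $\Psi$ passes the test.

On $\BB^k$, take $F_t(x)=-\eps_t\ip{q_t}x$. Every algorithm has expected total loss $0$. The sequence $y_t=\eps_tq_t$ has total loss $-T$ and $\Psi(\Delta(\y))=8\eta T$. So $c\Psi$ can be achievable only if $c\ge1/(8\eta)=\sqrt k/8$. \qed

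\begin{thebibliography}{99}

\bibitem{ABRT08} J.~Abernethy, P.~Bartlett, A.~Rakhlin, and A.~Tewari. Optimal strategies and minimax lower bounds for online convex games. In \emph{COLT}, 2008.

\bibitem{ABH26} A.~Assos, A.~Brahmbhatt, and E.~Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

\bibitem{BW22} D.~Baby and Y.-X.~Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. In \emph{AISTATS}, 2022.

\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BW02} O.~Bousquet and M.~Warmuth. Tracking a small set of experts by mixing past posteriors. \emph{JMLR}, 3, 2002.

\bibitem{BM89} J.~Bretagnolle and P.~Massart. Hungarian constructions from the nonasymptotic viewpoint. \emph{Annals of Probability}, 17, 1989.

\bibitem{CS11} N.~Cesa-Bianchi and O.~Shamir. Efficient online learning via randomized rounding. In \emph{NIPS}, 2011.

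\bibitem{Cov65} T.~Cover. Behavior of sequential predictors of binary sequences. In \emph{Fourth Prague Conference on Information Theory}, 1965.

\bibitem{CO18} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.

\bibitem{DS01} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem{DJT95} J.~Diestel, H.~Jarchow, and A.~Tonge. \emph{Absolutely Summing Operators}. Cambridge University Press, 1995.

\bibitem{DW23} J.~Ding and M.~Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. \emph{Duke Mathematical Journal}, 172, 2023.

\bibitem{FGV17} V.~Feldman, C.~Guzm\'an, and S.~Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In \emph{SODA}, 2017.

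\bibitem{FRS15} D.~Foster, A.~Rakhlin, and K.~Sridharan. Adaptive online learning. In \emph{NIPS}, 2015.

\bibitem{HW13} E.~Hall and R.~Willett. Dynamical models and tracking regret in online convex programming. In \emph{ICML}, 2013.

\bibitem{HW98} M.~Herbster and M.~Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.

\bibitem{JO24} A.~Jacobsen and F.~Orabona. An equivalence between static and dynamic regret minimization. arXiv:2406.01577, 2024.

\bibitem{Kas77} B.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41, 1977.

\bibitem{LS89} T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9, 1989.

\bibitem{Li26} Y.~Li, W.~Wu, H.~Zhang, Q.~Wang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

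\bibitem{LV10} Y.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Transactions on Information Theory}, 56, 2010.

\bibitem{PHMH24} S.~Pasteris, C.~Hicks, V.~Mavroudis, and M.~Herbster. Online convex optimisation: the optimal switching regret for all segmentations simultaneously. In \emph{NeurIPS}, 2024.

\bibitem{RS16} A.~Rakhlin and K.~Sridharan. A tutorial on online supervised learning with applications to node classification in social networks. arXiv preprint, 2016.

\bibitem{RST15} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{JMLR}, 16, 2015.

\bibitem{WYY26} Y.~Wang, W.~Yang, S.~Yang, W.~Jiang, Y.~Wan, and L.~Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

\bibitem{WZZ26} Y.-H.~Wang, P.~Zhao, and Z.-H.~Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.

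\bibitem{ZLZ18} L.~Zhang, S.~Lu, and Z.-H.~Zhou. Adaptive online learning in dynamic environments. In \emph{NeurIPS}, 2018.

\bibitem{ZCP23} Z.~Zhang, A.~Cutkosky, and I.~Paschalidis. Unconstrained dynamic regret via sparse coding. In \emph{NeurIPS}, 2023.

\bibitem{ZQL18} Y.~Zhao, S.~Qiu, and J.~Liu. Proximal online gradient is optimum for dynamic regret: a general lower bound. arXiv preprint, 2018.

\bibitem{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
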